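# When Noise Cannot Help: Which Identity Rules Wide Networks Learn from Noisy One-Hot Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that adding noise to a one-hot encoding can help a network extend the rule "the two letters match" to unseen letters. We ask which other rules about equal letters noise can teach. We work with infinitely wide networks in the kernel regime, encodings rescaled to unit length, and $n\to\infty$ letters of which a fixed fraction is unseen.

To each rule we attach two integers $b\le r$. Fitting the rule on the seen letters takes weights of norm $n^{b/2}$. For a rotation-invariant learner, separating the mean ratings of good and bad unseen words takes norm at least of order $n^{r/2}$, at every noise level. This order is attained once the noise is of order $n^{-1/2}$ or more. When $r>b$, the maximum-margin network therefore fails however much noise is added. This is the case for "the number of distinct letters is odd" at every word length from three on, and for almost all rules on long words.

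For three-letter words we compute the limiting ratings of the maximum-margin network trained on all seen words. Up to negation, exactly one rule is out of reach of noise: "all the same or all different". With purely random encodings in dimension $n$, that rule needs on the order of $n^2$ letters.

# Chapter 1. Introduction

Someone who is told that AA and BB are good words, and that AB and CA are bad, will guess that YY is good and YZ is bad. A neural network may not. With one-hot letters and the usual training by stochastic gradient descent (SGD), it gives YY and YZ the same rating in distribution [3].

Glickman [7] found experimentally that adding Gaussian noise to the one-hot vectors lifts this obstacle. He also tested the pattern AAB, and asked whether identity effects are an instance of more general "pattern effects". Putting the two topics together gives a natural question: *which patterns can noise teach?*

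One might expect the answer to be all of them, since noise destroys the symmetry behind the impossibility theorem. For wide networks, it turns out that a second obstacle survives at every noise level.

## 1.1 Objectives

Our networks are infinitely wide, in the kernel regime, and start from zero output. Encodings have unit length, the word length is fixed, and the dimension $n$ grows. In the first two items below, a fixed fraction of the $n$ letters is unseen.

1. **A criterion.** We compare the weight norm needed to fit a rule with the norm needed to generalize it. For noise of order at least $n^{-1/2}$, the two have the same order exactly when two combinatorial degrees of the rule agree (Theorem 3.5). When the degrees differ, SGD fails at every noise level for $e^{o(\sqrt n)}$ steps, and so does the maximum-margin network (Corollary 3.6). When they agree, our proof uses a specially built learner.
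2. **Three-letter words.** We find exactly how the maximum-margin network, trained on all seen words, rates unseen ones (Theorem 3.8 and Corollary 3.9). Noise teaches it to rank AAA and AAB correctly. For the rule of the card game SET, "all the same or all different", noise makes the good word YYY the *lowest*-rated of all.
3. **Larger alphabets.** For purely random encodings and a family of rules containing all three-letter ones, we find the order of the number of letters required (Theorem 3.10).

## 1.2 Outline

Chapter 2 reviews earlier work and introduces networks, encodings and rules. Chapter 3 proves the results above. Chapter 4 concludes with some open problems.

# Chapter 2. Background

In this chapter we set the stage and prove two auxiliary lemmas.

## 2.1 Basic Notation

The word length $k\ge2$ is fixed, and $n$ is large. Constants $C$ may depend on $k$, the kernel, the rule and the fraction of seen letters, but not on $n$. They do not depend on the noise level unless a limit or lower bound for it is assumed. We write $\|\cdot\|_{L^p}$ for moment norms, and $O_P,o_P$ for bounds in probability. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$.

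## 2.2 Wide Networks

An encoded word is a list $w=(w_1,\dots,w_k)$ of unit vectors in $\mathbb R^n$. In the kernel regime, a feedforward network is a linear model $f(w)=\langle f,\Phi(w)\rangle$ with

$$\langle\Phi(w),\Phi(w')\rangle=\kappa\Big(\frac1k\sum_t\langle w_t,w_t'\rangle\Big),\qquad \kappa(x)=\sum_{p\ge0}\kappa_px^p .$$

We assume that $\kappa_p\ge0$, that $\kappa(1)<\infty$, and that $\kappa_p>0$ for even $p$. This holds for the tangent kernel of a bias-free ReLU network of any depth [1, 10]. With one hidden layer,

$$\kappa(x)=x+\big(2x\arcsin x+\sqrt{1-x^2}\big)/\pi. \tag{2.1}$$

We call the logit $f(w)$ the *rating* of $w$. Concretely, we take

$$\Phi(w)=\big(\sqrt{c_a}\;w_1^{\otimes a_1}\otimes\cdots\otimes w_k^{\otimes a_k}\big)_{a\in\mathbb N^k},\qquad c_a=\frac{\kappa_{|a|}\,|a|!}{k^{|a|}\,a_1!\cdots a_k!},$$

in the orthogonal sum $H=\bigoplus_aH_a$ of tensor spaces. For $S\subseteq\{1,\dots,k\}$, let $H_S$ be the sum of the $H_a$ for which $a$ has support $S$. Let $\Phi_S$ be the component of $\Phi$ in $H_S$. Since $\sum_a c_a=\kappa(1)$,

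$$|\langle\Phi_S(w),\Phi_S(w')\rangle|\le\kappa(1)\prod_{t\in S}|\langle w_t,w'_t\rangle|. \tag{2.2}$$

## 2.3 Identity Effects

### 2.3.1 Literature Review

Brugiapaglia, Liu and Tupper [3] derive impossibility from an orthogonal map $\tau$ that fixes the data and swaps two test words. Glickman [7, Theorem 3.4] gives an approximate version, which is informative when $\tau$ is nearly orthogonal. Boix-Adserà et al. [2] prove a one-hot impossibility theorem for general templates. They, and later Guan and Bradic [9], obtain positive results for transformer kernels that are symmetric under renaming letters.

The closest work is that of Tong and Pehlevan [19]. They study two-letter words with random encodings in the kernel regime, and find that on the order of $n^2$ letters suffice. Lippl and Stachenfeld [14] study the competition between memorization and generalization in kernel models on compositional inputs. None of these works determines which equality rules noise can teach.

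We borrow several ideas. Our two degrees are modelled on the order of a predicate in Minsky and Papert [15]. Möbius inversion on partitions [16], and its link with cumulants [18], are classical. For independent samples, it is well known that high-dimensional kernels favour low degrees and use high degrees to memorize [5, 6].

### 2.3.2 The Setting

The letters are $1,\dots,n$. The first $m$ are *seen* and the rest are *unseen*, where $m/n\to\lambda\in(0,1)$. A word is called seen, or unseen, if all its letters are.

The noisy one-hot encoding of letter $i$ is $e_i+\sigma g_i$, with independent standard Gaussian vectors $g_i\in\mathbb R^n$ and any $\sigma=\sigma_n\ge0$. We rescale it to a unit vector $v_i$. Equivalently,

$$v_i=\frac{x_i}{|x_i|},\qquad x_i=\alpha e_i+\beta z_i,\qquad z_i\sim N(0,I/n),\qquad \alpha^2=1-\beta^2=\frac1{1+\sigma^2n}.$$

We write $\Gamma_{ij}=\langle v_i,v_j\rangle$ and $\theta_n=\frac mn(1-\alpha^4)$.

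**Definition 2.1.** A *learner* maps $v_1,\dots,v_m$, and possibly independent randomness, to some $f\in H$. It is *invariant* if applying an orthogonal matrix $Q$ to all the $v_i$ applies $Q$ to every tensor factor of $f$. It is *admissible* if, in addition, $f(w)$ depends on $w$ only through the numbers $\langle w_t,v_i\rangle$ with $i\le m$.

SGD started from $f=0$ on seen words is admissible. For $\sigma=0$, an admissible learner rates all unseen words equally, so any success it has is due to the noise.

### 2.3.3 Patterns and Rules

The *pattern* of a word is the partition $\rho$ of $\{1,\dots,k\}$ that groups the positions holding equal letters. Write $\pi\le\rho$ if $\pi$ refines $\rho$, and put $\delta_\pi(\rho)=\mathbf 1[\pi\le\rho]$. For $|S|\ge2$, let $\delta_S$ indicate that the letters in the positions $S$ are all equal.

Every function $T$ of the pattern, scalar or vector valued, has a unique expansion [16]

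$$T=\sum_\pi\hat T(\pi)\,\delta_\pi,\qquad \hat T(\pi)=\sum_{\rho\le\pi}\mu(\rho,\pi)\,T(\rho).$$

For the one-block partition $\pi$, we have $\mu(\rho,\pi)=(-1)^{|\rho|-1}(|\rho|-1)!$, where $|\rho|$ is the number of blocks.

Let $b(\pi)$ be the number of blocks of $\pi$ of size at least two, and let $\operatorname{supp}\pi$ be their union. Let $r(\pi)=k-|\pi|$. This is the least number of pairwise comparisons whose product is $\delta_\pi$. For example, AAA has $b=1$ and $r=2$.

**Definition 2.2.** A *rule* is a non-constant function $F$ from patterns to $\{+1,-1\}$, read as "good" and "bad". Its *block degree* $b(F)$ is the least $d$ such that $FT\ge1$ for some $T\in\operatorname{span}\{\delta_\pi:b(\pi)\le d\}$. Its *rank degree* $r(F)$ is defined in the same way with $r(\pi)$.

Clearly $1\le b(F)\le r(F)$ and $b(F)\le k/2$. We measure how well $T$ orders the patterns by

$$\operatorname{gap}(T)=\min_{F(\rho)=1}T(\rho)-\max_{F(\rho)=-1}T(\rho).$$

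**Lemma 2.3.** *We have $\operatorname{gap}(T)\le\sum_{r(\pi)\ge r(F)}|\hat T(\pi)|$. The same holds with $b$ in place of $r$.*

*Proof.* Deleting the term $\hat T(\pi)\delta_\pi$ changes the gap by at most $|\hat T(\pi)|$. Delete all the listed terms. If the remainder had a positive gap, then shifting and scaling it would give $FT\ge1$ at a lower degree. □

### 2.3.4 Properties of the Encoding

**Lemma 2.4.** *For $i\ne j$, we have $\mathbb E\Gamma_{ij}=0$ and $\|\Gamma_{ij}\|_{L^p}\le C_pn^{-1/2}$. With overwhelming probability, for all $j,l\le n$,*

$$|\Gamma_{jl}|\le n^{-2/5}\quad\text{if } j\ne l, \tag{2.3}$$

$$\sum_{i\le m,\ i\notin\{j,l\}}\Gamma_{ij}\Gamma_{il}=\theta_n\mathbf 1[j=l]+O(n^{-2/5}). \tag{2.4}$$

*Proof.* Conjugating the matrix with columns $x_i$ by a diagonal sign matrix preserves its law. Hence $\mathbb E\Gamma_{ij}=0$.

Let $G_{ij}=\langle x_i,x_j\rangle$. Expanding shows that $G_{ij}-\mathbf 1[i=j]$ is $O(n^{-1/2})$ in $L^2$. A Gaussian polynomial $P$ of degree $d$ satisfies $\|P\|_{L^p}\le(p-1)^{d/2}\|P\|_{L^2}$ for $p\ge2$ [11]. So the same bound holds in every $L^p$, and these quantities are all below $n^{-0.45}$ with overwhelming probability. This gives the moment bound and (2.3).

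Given $x_j$ and $x_l$, the products $G_{ij}G_{il}$ with $i\notin\{j,l\}$ are independent, with conditional means

$$\alpha^2\beta^2z_j(i)z_l(i)+\beta^2G_{jl}/n .$$

Each product has second moment $O(n^{-2})$. Since $\alpha^2\beta^2+\beta^2=1-\alpha^4$, their sum over $i\le m$ is $\theta_n\mathbf 1[j=l]+O(n^{-1/2})$ in $L^2$. The error is a Gaussian polynomial of degree four, so it is also below $n^{-0.45}$ with overwhelming probability.

Normalizing multiplies each term by $1+O(n^{-0.45})$. Finally, $\sum_i|G_{ij}G_{il}|=O(1)$ by Cauchy–Schwarz and the case $j=l$. This proves (2.4). □

Let $\mathcal E$ be the event that (2.3) holds for the seen letters. We let all trained networks output $0$ off $\mathcal E$. This preserves admissibility and discards a negligible set of runs.

# Chapter 3. The Limits of Noise

We first find what it costs to fit a rule, then what it costs to generalize it, and then compare the two.

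## 3.1 The Cost of Fitting

Let $f^*$ be the *maximum-margin network*: the element of least norm with $F(w)f(w)\ge1$ for all seen words. On separable data, gradient descent with the cross-entropy loss and a small step size converges in direction to this element [17, Theorem 3].

**Proposition 3.1.** *On $\mathcal E$, the network $f^*$ exists and $\|f^*\|\le Cn^{b(F)/2}$. Conversely, $n^{b(F)/2}/\|f^*\|=O_P(1)$.*

*Proof.* For the upper bound, consider the memorizing polynomial

$$M_\pi(w)=\prod_{B\in\pi,\ |B|\ge2}\ \sum_{i\le m}\ \prod_{t\in B}\langle w_t,v_i\rangle^2 .$$

By (2.3), it equals $\delta_\pi+o(1)$ uniformly on seen words. It lies in a single $H_a$ with $|a|$ even, and

$$\|M_\pi\|^2=c_a^{-1}\prod_B\sum_{i,j\le m}\Gamma_{ij}^{2|B|}\le Cm^{b(\pi)}.$$

Take $T$ as in the definition of $b(F)$. Then $2\sum_\pi\hat T(\pi)M_\pi$ has margin at least one and the required norm.

For the lower bound, let $\xi(\rho)$ be the average of $\Phi(w)$ over the seen words with pattern $\rho$. On $\mathcal E$, the function $\langle f^*,\xi(\cdot)\rangle$ has gap at least $2$. By Lemma 2.3,

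$$2\le\|f^*\|\sum_{b(\pi)\ge b(F)}\|\hat\xi(\pi)\| .$$

It therefore suffices to show that $\mathbb E\|\hat\xi(\pi)\|^2\le Cn^{-b(\pi)}$.

The $H_S$-component of $\xi(\rho)$ depends only on the restriction of $\rho$ to $S$. So it contributes to $\hat\xi(\pi)$ only if $S\supseteq\operatorname{supp}\pi$. By (2.2),

$$\|\hat\xi(\pi)\|^2\le C\max_{\rho\le\pi}\ \operatorname*{avg}_{w,w'}\ \prod_{t\in\operatorname{supp}\pi}|\langle w_t,w_t'\rangle|,$$

where $w,w'$ range over the seen words with pattern $\rho$.

Call a non-singleton block of $\pi$ *hit* if $w_t=w'_t$ at one of its positions. A fraction $O(m^{-j})$ of the pairs has $j$ hit blocks. Every other non-singleton block supplies at least two off-diagonal entries of $\Gamma$. By Hölder's inequality and Lemma 2.4, such a pair contributes $O(n^{-(b(\pi)-j)})$ in expectation. Summing over $j$ completes the proof. □

For an invariant learner, let $R(\rho)=\mathbb Ef(w)$ be the *mean rating* of an unseen word $w$ with pattern $\rho$. Lemma 3.3 below shows that the choice of $w$ does not matter. Proposition 3.1 suggests the following definition.

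**Definition 3.2.** Noise *can teach* $F$ if some admissible learner has $\mathbb E\|f\|=O(n^{b(F)/2})$ and $\liminf\operatorname{gap}(R)>0$.

In words, the learner must order the unseen words correctly on average, with weights of the size needed to fit the seen ones.

## 3.2 The Cost of Generalizing

Noise destroys the map $\tau$, which swaps two letters in one position. We use a symmetry that survives: rotating the unseen letters into one another in all positions at once.

Let $U$ be a uniformly random orthogonal matrix fixing $e_1,\dots,e_m$, and let $z'_1,\dots,z'_k\sim N(0,I/n)$. Take these independent of each other and of the learner, and put

$$y_j=\alpha Ue_{m+j}+\beta z'_j,\qquad \tilde y_j=y_j/|y_j| .$$

For a pattern $\rho$, choose a map $\iota:\{1,\dots,k\}\to\{1,\dots,k\}$ whose level sets are the blocks of $\rho$. Write $\tilde y_\rho=(\tilde y_{\iota(1)},\dots,\tilde y_{\iota(k)})$.

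**Lemma 3.3.** *For an invariant learner and an unseen word $w$ with pattern $\rho$, the pairs $(\|f\|,f(w))$ and $(\|f\|,f(\tilde y_\rho))$ have the same law. Moreover:*

1. *For every $O\in O(k)$, the family $(\sum_lO_{jl}y_l)_j$ has the same law as $(y_j)_j$.*
2. *For each fixed unit vector $u$, both $\langle u,\tilde y_j\rangle$ and $|y_j|^2-1$ have $L^p$ norm at most $C_pn^{-1/2}$.*

*Proof.* Apply $U$ to all $n$ letters. By invariance, this leaves $(\|f\|,f(w))$ unchanged. The vectors $Uz_i$ are again independent $N(0,I/n)$ vectors, and they are independent of $U$. The seen $e_i$ are fixed, and the unseen ones become a uniformly random orthonormal frame. This proves the first claim.

Property 1 holds for a uniform frame and for independent Gaussian vectors, so it holds for their sum.

For property 2, note that $|y_j|$ has the law of $|x_1|$. Also, the law of $\tilde y_j$ is invariant under $O(m)\times O(n-m)$. So $|\langle u,\tilde y_j\rangle|$ is dominated by the absolute values of two coordinates of uniform points on spheres whose dimensions are proportional to $n$. □

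The next estimate is the key step.

**Proposition 3.4.** *Let $\Psi(\rho)=\mathbb E\,\Phi(\tilde y_\rho)\in H$. Then $\|\hat\Psi(\pi)\|\le Cn^{-r(\pi)/2}$ for every $\pi$.*

*Proof.* Write $r=r(\pi)$, and assume $r\ge1$, as the case $r=0$ is trivial. Primes denote an independent copy of $(y_j)$. We treat the components $H_a$ according to their degree.

*High degrees.* The part of $\Psi(\rho)$ with $|a|\ge2r$ has squared norm

$$\mathbb E\sum_{p\ge2r}\kappa_p\Big(\frac1k\sum_t\langle\tilde y_{\iota(t)},\tilde y'_{\iota(t)}\rangle\Big)^p\le\kappa(1)\,\mathbb E\max_j|\langle\tilde y_j,\tilde y_j'\rangle|^{2r}\le Cn^{-r}.$$

*Odd degrees.* These components vanish, by property 1 with $O=-I$.

*Low even degrees.* Fix one of the finitely many $a$ with $|a|=2d<2r$. Set

$$X=\bigotimes_ty_{\iota(t)}^{\otimes a_t},\qquad \tilde X=\bigotimes_t\tilde y_{\iota(t)}^{\otimes a_t},\qquad \varepsilon_t=|y_{\iota(t)}|^2-1 .$$

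Then $X=h(\varepsilon)\tilde X$, where $h(\varepsilon)=\prod_t(1+\varepsilon_t)^{a_t/2}$. Let $P$ be the Taylor polynomial of $1/h$ at zero of degree $r-d-1$, and put $\zeta=1-hP$. This gives

$$\tilde X=P(\varepsilon)X+\zeta(\varepsilon)\tilde X .$$

We have $|\zeta(\varepsilon)|\le C|\varepsilon|^{r-d}$ near zero, and $\zeta$ grows at most polynomially. By property 2, $\|\zeta\|_{L^2}^2\le Cn^{-(r-d)}$. Also, $\langle\tilde X,\tilde X'\rangle$ is a product of $2d$ inner products, each of size $n^{-1/2}$ in every $L^p$. Therefore

$$\|\mathbb E\,\zeta\tilde X\|^2=\mathbb E\big[\zeta\zeta'\langle\tilde X,\tilde X'\rangle\big]\le\|\zeta\|_{L^2}^2\,\|\langle\tilde X,\tilde X'\rangle\|_{L^2}\le Cn^{-(r-d)}n^{-d}=Cn^{-r}.$$

It remains to show that $\mathbb E\,P(\varepsilon)X$ contributes nothing to $\hat\Psi(\pi)$. Each entry of $P(\varepsilon)X$ is a polynomial in $y_{\iota(1)},\dots,y_{\iota(k)}$ of degree at most $2d+2(r-d-1)=2r-2$. Its coefficients do not depend on $\rho$.

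Consider one monomial $\prod_{q=1}^py_{\iota(t_q)}(i_q)$, where $y(i)$ denotes a coordinate. By property 1, the tensor

$$(j_1,\dots,j_p)\mapsto\mathbb E\prod_qy_{j_q}(i_q)$$

is $O(k)$-invariant. The first fundamental theorem of invariant theory [8, Chapter 5] says that such a tensor is zero for odd $p$. For even $p$, it is a linear combination of products of $p/2$ Kronecker deltas $\mathbf 1[j_q=j_{q'}]$.

Substitute $j_q=\iota(t_q)$. Each such product becomes a function $\delta_{\pi'}(\rho)$ with $r(\pi')\le p/2\le r-1$. In particular $\pi'\ne\pi$, so its coefficient at $\pi$ is zero. □

We can now state our main theorem.

**Theorem 3.5 (What Noise Can Teach).** *Let $F$ be a rule.*

1. *For every noise level and every invariant learner,*
$$\operatorname{gap}(R)\le C\,n^{-r(F)/2}\,\mathbb E\|f\| .$$
2. *Suppose that $\liminf\sigma^2n>0$. Then some admissible learner has $\|f\|\le Cn^{r(F)/2}$ and, with overwhelming probability, satisfies $F(w)f(w)\ge1$ on all seen words and all unseen words.*

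*Consequently, noise cannot teach $F$ at any level if $r(F)>b(F)$. It can teach $F$ if $r(F)=b(F)$ and $\liminf\sigma^2n>0$.*

*Proof.* We may assume that $\mathbb E\|f\|<\infty$. By Lemma 3.3, $R(\rho)=\langle\mathbb Ef,\Psi(\rho)\rangle$. Proposition 3.4 and Lemma 2.3 now give part 1.

For part 2, note that $\theta_n$ is bounded away from zero. For each $\pi$, choose a set $E_\pi$ of $r(\pi)$ pairs of positions forming a spanning tree on each block. Put

$$N_\pi(w)=\prod_{\{t,t'\}\in E_\pi}\ \frac1{\theta_n}\sum_{i\le m}\langle w_t,v_i\rangle\langle w_{t'},v_i\rangle .$$

Work on the event of Lemma 2.4. The polynomial $N_\pi$ lies in one $H_a$ with $|a|=2r(\pi)$, and

$$\|N_\pi\|^2\le C\Big(\sum_{i,j\le m}\Gamma_{ij}^2\Big)^{r(\pi)}\le Cn^{r(\pi)}.$$

Up to uniform $o(1)$ errors, $N_\pi$ equals $\delta_\pi$ on unseen words and $(1+1/\theta_n)^{r(\pi)}\delta_\pi$ on seen words. If $r(\pi)\ge1$, then $M_\pi=o(1)$ on unseen words. Hence

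$$N_\pi-\big((1+1/\theta_n)^{r(\pi)}-1\big)M_\pi=\delta_\pi+o(1)$$

on both kinds of word, and this function has norm $O(n^{r(\pi)/2})$.

Combine these functions with coefficients $2\hat T(\pi)$, where $T$ is as in the definition of $r(F)$. Output $0$ instead if the norm bound fails. This learner is admissible. Its failure probability is smaller than every power of $n$, so $\operatorname{gap}(R)\ge2-o(1)$. □

## 3.3 Rules That Noise Cannot Teach

Trained networks use little more norm than fitting requires, so Theorem 3.5 applies to them. Let $\ell(x)=\log(1+e^{-x})$ be the cross-entropy loss.

**Corollary 3.6 (Rating Impossibility at Every Noise Level).** *Run $K\ge2$ steps of SGD from $f_0=0$ with the loss $\ell$ and step sizes at most $1/\kappa(1)$. The batches may be any sets of correctly labelled seen words, chosen independently of the encoding. Then, for every $\sigma$,*

$$\operatorname{gap}(R)\le C\,n^{-(r(F)-b(F))/2}\log K .$$

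*For $f^*$, the same bound holds without the factor $\log K$.*

*Proof.* The claim for $f^*$ follows from Proposition 3.1 and Theorem 3.5. For SGD we use a standard comparison argument, as in [12].

Let $L_j$ be the mean loss on batch $j$, and let $u=f^*\log K$, so that $L_j(u)\le1/K$. Since $|\ell'|\le\min(1,\ell)$, we have $\|\nabla L_j\|^2\le\kappa(1)L_j$. By convexity, a step of size $\eta$ gives

$$\|f_{j+1}-u\|^2\le\|f_j-u\|^2+2\eta\big(L_j(u)-L_j(f_j)\big)+\eta^2\kappa(1)L_j(f_j)\le\|f_j-u\|^2+\frac2{\kappa(1)K}.$$

Summing over $j$ yields $\|f_K\|\le2\|u\|+C\le Cn^{b(F)/2}\log K$. Now apply Theorem 3.5. □

Suppose that $r(F)>b(F)$ and $\log K=o(\sqrt n)$. By Jensen's inequality, some good pattern and some bad pattern then have an average validation loss of at least $\log2-o(1)$. This is the loss of a network that always answers "one half".

The condition $r(F)>b(F)$ turns out to be typical.

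**Proposition 3.7.**

1. *The rule "the number of distinct letters is odd" and its negation are the only rules with $r(F)=k-1$. For $k\ge3$, they have $r(F)>b(F)$.*
2. *The proportion of rules with $r(F)>b(F)$ tends to one as $k\to\infty$.*

*Proof.* The span of the $\delta_\pi$ with $r(\pi)\le k-2$ is the hyperplane

$$\sum_\rho(-1)^{|\rho|-1}(|\rho|-1)!\;T(\rho)=0 .$$

All its coefficients are non-zero. It therefore meets every open orthant except the two with signs $\pm(-1)^{|\rho|-1}$. For $k\ge3$ we have $k-1>k/2\ge b(F)$, which proves part 1.

For part 2, let $B_k$ be the number of partitions, and let $D_k$ be the number with $r(\pi)\le k/2$. Choosing the block minima and then placing the other elements gives $D_k\le2^kk^{k/2}$. On the other hand, $B_k\ge j^{k-j}$ with $j=\lceil k/4\rceil$. Hence $D_k/B_k\to0$.

A subspace of dimension $D$ in $\mathbb R^B$ meets at most $2\sum_{i<D}\binom{B-1}{i}$ open orthants [4]. So only $o(2^{B_k})$ rules have $r(F)\le k/2$. □

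For $k=2$, the rule in part 1 is the original identity effect. For $k=3$, it is the SET rule. So the rule that noise was seen to teach is the only teachable member of its family.

## 3.4 Exact Ratings and Three-Letter Words

Theorem 3.5 does not say that ordinary training succeeds when $r(F)=b(F)$. We settle this for the maximum-margin network when $b(F)=1$, which covers every three-letter rule.

Suppose that $\sigma^2n\to s\in[0,\infty]$, and define

$$\theta=\lambda\Big(1-\frac1{(1+s)^2}\Big),\qquad c=\frac{2\kappa_2}{k^2},\qquad \Delta_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\kappa(i/k).$$

By inclusion–exclusion, $\Delta_j=\|\Phi_S(w)\|^2>0$ for $|S|=j$. Put

$$\Lambda_2=\Delta_2+c\theta,\qquad \Lambda_j=\Delta_j\ \ (j\ge3),\qquad \gamma=c\theta/\Lambda_2 .$$

Let $p=(p_\emptyset,(p_S)_{|S|\ge2})$ solve the finite problem

$$\text{minimize }J(p)=\sum_{|S|\ge2}\frac{p_S^2}{\Lambda_{|S|}}\quad\text{subject to}\quad F\cdot\Big(p_\emptyset+\sum_{|S|\ge2}p_S\delta_S\Big)\ge1 . \tag{3.1}$$

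This problem is feasible because $b(F)=1$. Since $F$ takes both signs, bounded $p_S$ force a bounded $p_\emptyset$, so a minimizer exists. The $p_S$ are unique by strict convexity. If two values of $p_\emptyset$ were optimal, their midpoint would leave every constraint slack, and we could shrink the $p_S$. So $p$ is unique.

**Theorem 3.8 (Only Pairs Transfer).** *Suppose that $b(F)=1$ and $\sigma^2n\to s$. For an unseen word $w$ with pattern $\rho$,*

$$f^*(w)\longrightarrow p_\emptyset+\gamma\sum_{|S|=2}p_S\,\delta_S(\rho)\qquad\text{in probability.}$$

Thus the terms with $|S|\ge3$, which the network uses to fit the seen words, disappear entirely on unseen ones.

*Proof.* We work on the event of Lemma 2.4.

*Step 1: a candidate.* For $|S|\ge2$, let $h_S=\sum_{i\le m}\Phi_S(v_i,\dots,v_i)$. Consider the term $i$ of $h_S(w)$.

Suppose first that $i$ is not among the letters of $w$ in the positions $S$. For $|S|\ge3$, the term is $O(n^{-6/5})$ by (2.2). For $S=\{t,t'\}$, it is $c\langle w_t,v_i\rangle\langle w_{t'},v_i\rangle+O(n^{-6/5})$.

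Otherwise, the term equals $\Delta_{|S|}$ if $w$ is constant on $S$, and is $O(n^{-2/5})$ if not. By (2.4), uniformly in $w$,

$$h_S(w)=o(1)+\begin{cases}\Lambda_{|S|}\,\delta_S(w)&\text{if $w$ is seen},\\ c\theta\,\mathbf 1[|S|=2]\,\delta_S(w)&\text{if $w$ is unseen}.\end{cases} \tag{3.2}$$

In particular, $\|h_S\|^2=m(\Lambda_{|S|}+o(1))$. The $h_S$ are mutually orthogonal, and $p_\emptyset+\sum_Sp_Sh_S/\Lambda_{|S|}$ has margin $1-o(1)$. Therefore

$$\|f^*\|^2\le m\,(J(p)+o(1)). \tag{3.3}$$

*Step 2: the averaged constraints.* Recall the averages $\xi(\rho)$ from Proposition 3.1. We claim that

$$\xi(\rho)=\Phi_\emptyset+\chi+\frac1m\sum_{|S|\ge2}\delta_S(\rho)\,h_S+o_P(n^{-1/2}), \tag{3.4}$$

where $\chi\in\bigoplus_tH_{\{t\}}$ does not depend on $\rho$ and $\|\chi\|=O_P(n^{-1/2})$.

Let $\bar v=m^{-1}\sum_{i\le m}v_i$, so that $\mathbb E|\bar v|^2=1/m$. The components with $|S|=1$ do not depend on $\rho$, and we call their sum $\chi$. Its squared norm is at most $C(|\bar v|^2+m^{-2}\sum_{i,j\le m}\Gamma_{ij}^2)=O_P(1/n)$.

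If $|S|\ge2$ and $S$ lies within one block of $\rho$, the $H_S$-component is exactly $h_S/m$.

Now suppose that $S$ meets at least two blocks of $\rho$. A term of degree two is a multiple of

$$\operatorname*{avg}_{i\ne j}v_i\otimes v_j=\frac{m^2\,\bar v\otimes\bar v-\sum_iv_i\otimes v_i}{m(m-1)},$$

which has norm $O_P(1/n)$.

The squared norm of the terms of higher degree is an average over pairs of words $w,w'$. Among the blocks of $\rho$ meeting $S$, count those on which $w$ and $w'$ agree.

- Pairs with no such block contribute $O(n^{-6/5})$.
- Pairs with exactly one form a fraction $O(1/m)$, and each contributes $O(n^{-2/5})$.
- The remaining pairs form a fraction $O(m^{-2})$.

The total is $o(1/n)$, which proves (3.4).

*Step 3: identifying $f^*$.* Write

$$f^*=\sum_{|S|\ge2}q_S\,h_S/\Lambda_{|S|}+u,$$

with $u$ orthogonal to all the $h_S$, and set $q_\emptyset=\langle u,\Phi_\emptyset+\chi\rangle$. By (3.3),

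$$(1+o(1))J(q)+\|u\|^2/m\le J(p)+o(1).$$

We also have $F(\rho)\langle f^*,\xi(\rho)\rangle\ge1$. By (3.4), $q$ therefore satisfies the constraints of (3.1) up to $o_P(1)$. Compactness and uniqueness give $q\to p$ in probability, and hence $\|u\|^2=o_P(n)$. It follows that $\langle u,\chi\rangle\to0$ and $\langle u,\Phi_\emptyset\rangle\to p_\emptyset$.

*Step 4: the remainder on unseen words.* Let $u_+$ be $u$ with its constant component removed. This is itself an invariant learner, so by Lemma 3.3 we may evaluate it at $\tilde y_\rho$. Condition on $u$.

By property 2, the part of degree one has second moment at most $C\|u\|^2/n$. Let $Z$ be the part of $\Phi(\tilde y_\rho)$ of degree at least two, and let $Z'$ be an independent copy. Then

$$\mathbb E\langle u,Z\rangle^2=\langle u\otimes u,\mathbb E\,Z\otimes Z\rangle\le\|u\|^2\big(\mathbb E\langle Z,Z'\rangle^2\big)^{1/2}\le C\|u\|^2/n .$$

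Hence $u_+(w)\to0$ in probability. The theorem now follows from (3.2). □

Now let $k=3$. Up to negation there are fifteen rules, and we may assume that ABC is bad. Let $j$ be the number of good patterns among AAB, ABA and BAA.

**Corollary 3.9.** *Suppose that $k=3$ and $\sigma^2n\to s$. The limiting ratings of $f^*$ on unseen words have the following gap.*

| AAA | $j$ | Rules | Example | Gap |
|---|---|---|---|---|
| good | 1, 2, 3 | 7 | some letter repeats | $2\gamma$ |
| good | 0 | 1 | AAA only | $8\gamma\Lambda_2/(4\Lambda_2+3\Lambda_3)$ |
| bad | 1 | 3 | AAB only | $4\gamma\Lambda_2/(2\Lambda_2+\Lambda_3)$ |
| bad | 2 | 3 | AAB or ABA | $2\gamma(\Lambda_2-\Lambda_3)/(\Lambda_2+\Lambda_3)$ |
| bad | 3 | 1 | negation of SET | $-4\gamma$ |

*Proof.* In each case we minimize $J$ under some consequences of the constraints of (3.1), and then check that the minimizer is feasible. Comparing with ABC shows that each good pair $S$ has $p_S\ge2$.

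If AAA is good and $j\ge1$, take $p_S=2$ on the good pairs, $p_\emptyset=-1$, and all other coefficients zero. This is feasible, and the gap is $2\gamma$.

If AAA is good and $j=0$, compare AAA with the average of the three pairs. This gives $\frac23\sum_{|S|=2}p_S+p_{123}\ge2$. By Cauchy–Schwarz, the minimizer has $p_S=4\Lambda_2/(4\Lambda_2+3\Lambda_3)$ on every pair. It is feasible with $p_\emptyset=-1-p_S$, and the gap is $2\gamma p_S$.

If AAA is bad, then $j\ge1$. Comparing AAA with one good pair gives $\sum_{\text{bad pairs}}p_S+p_{123}\le-2j$. With $D=(3-j)\Lambda_2+\Lambda_3$, the minimizer is

$$p_S=2\ \text{ on good pairs},\qquad p_S=-2j\Lambda_2/D\ \text{ on bad pairs},\qquad p_{123}=-2j\Lambda_3/D .$$

It is feasible with $p_\emptyset=-1$. Good words are then rated $-1+2\gamma$. The highest-rated bad pattern is AAA, at $-1+2\gamma j\Lambda_3/D$. Subtracting gives the last three rows. □

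Several features of the table are worth noting.

- **The noise threshold.** We have $\gamma>0$ exactly when $s>0$, and $\gamma$ levels off as $s\to\infty$. The transition is therefore at $\sigma\asymp n^{-1/2}$. This is consistent with the soft cutoff near $\sigma=0.1$ observed for $n=26$ in [7].
- **Which rules are ranked correctly.** For $s>0$, eleven rules always are, and three more are when $\Lambda_2>\Lambda_3$. For the kernel (2.1), that condition reads $\theta>0.345\ldots$.
- **SET is ranked wrongly.** For the SET rule itself, the bad word YYZ is rated $1-2\gamma$ and the good word YYY is rated $1-6\gamma$. More noise widens this error.
- **Ordering versus labels.** Since $c\le\Delta_2$ and $\theta<1$, we have $\gamma<1/2$. The rating $-1+2\gamma$ thus stays negative, and a correct ordering need not give correct labels.

## 3.5 Larger Alphabets

A one-hot encoding allows at most $n$ letters. Pure noise has no such limit, so we can ask how many letters would remove the obstacle. In this section the letters are independent and uniform on the unit sphere of $\mathbb R^n$, and $k\le m\le n^A$ for some fixed $A$.

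**Theorem 3.10.** *In this setting, the maximum-margin network satisfies the following.*

1. *If $m=o(n^{r(F)/b(F)})$, then $\limsup\operatorname{gap}(R)\le0$.*
2. *If $m/n^{r(F)}\to\infty$, then $\mathbb E\,(1-F(w)f^*(w))_+\to0$ for every unseen word $w$.*

*In particular, when $b(F)=1$ the critical number of letters has order $n^{r(F)}$. For the SET rule it has order $n^2$.*

*Proof.* The event $\mathcal E$ is still overwhelming. Replace the squares in $M_\pi$ by a sufficiently large fixed even power. The upper bound in Proposition 3.1 then becomes $\|f^*\|\le Cm^{b(F)/2}$.

The unseen letters are independent of $f^*$. Also, Proposition 3.4 holds with $y_j=z_j'$, since its proof uses only properties 1 and 2. Hence $\operatorname{gap}(R)\le C(m^{b(F)}/n^{r(F)})^{1/2}$, which proves part 1.

For part 2, take $T$ as in the definition of $r(F)$. On $\mathcal E$, the polynomial

$$2\sum_\pi\hat T(\pi)\prod_{\{t,t'\}\in E_\pi}\langle w_t,w_{t'}\rangle$$

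has margin at least one on the seen words. The identity tensor has norm $\sqrt n$, so this polynomial has norm at most some $B=Cn^{r(F)/2}$. Thus $\|f^*\|\le B$.

Fix a pattern, and choose $\nu=\lfloor m/k\rfloor$ seen words with that pattern and disjoint letters. They are independent, and each has the law of an unseen word. Symmetrization and contraction [13, Chapters 4 and 6] show that, over the ball $\|f\|\le B$, the expected supremum of true minus empirical hinge loss is at most $CB/\sqrt\nu$. On $\mathcal E$, the empirical hinge loss of $f^*$ is zero. Its expected true loss is therefore at most $CB/\sqrt\nu+\mathbb P(\mathcal E^c)$, which tends to zero. □

**Remark 3.11.** No fixed power of $n$ suffices for all rules. The rule "the first letter occurs an odd number of times" equals $\prod_{t\ge2}(1-2\delta_{\{1,t\}})$. Expanding the product shows that $b(F)=1$.

On words in which only the first letter may repeat, this rule is the parity of the $k-1$ bits $\delta_{\{1,t\}}$. There, $\delta_\pi$ is a monomial of degree at most $2r(\pi)$ in those bits. A polynomial whose sign is this parity has degree at least $k-1$ [15]. Hence $r(F)\ge(k-1)/2$.

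# Chapter 4. Conclusions

In the kernel regime, whether noise helps depends on the rule. A block of equal letters costs a factor $n$ in squared norm to memorize, whatever its size. To recognize it among new letters costs a factor $n$ for each comparison. The two costs agree for a pair, which is the case in which noise was seen to help. For larger blocks memorizing is cheaper, and a rule that needs them at its leading order cannot be taught by any amount of noise.

## 4.1 Open Problems

Our results assume infinite width and the kernel regime. They do not cover feature learning or Adam, and the SET rule would be a natural test of both.

We rescaled the encodings and held out a fixed fraction of the alphabet. It remains to treat unnormalized encodings and a bounded number of unseen letters.

When $b(F)\ge2$, we do not know the limiting ratings of the maximum-margin network. Theorem 3.10 then only places the critical alphabet size between $n^{r(F)/b(F)}$ and $n^{r(F)}$.

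Lastly, sparse distributed encodings have overlaps of constant size, so Proposition 3.4 does not apply to them. Can three active bits teach the SET rule?
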